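# Bandit Learnability has a Complete Characterization under the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2023) asked which classes of reward functions are learnable in the noise-free bandit setting, and found a class whose learnability is independent of ZFC. This has been read as ruling out a general theory. We show that one axiom restores such a theory. If $2^{\aleph_0}<\aleph_\omega$, and in particular under the Continuum Hypothesis, a class is learnable if and only if, at every accuracy, one of its *iterated maximin volumes* is positive. These are explicit sup–inf expressions over finite sets of arms and rewards. They determine the query complexity up to an essentially quadratic gap, which is attained.

The axiom is also necessary. It is equivalent to the characterization, and to a compactness principle: a class on countably many arms is learnable whenever its countable subclasses are. For Borel classes on countably many arms, no further independence result can be obtained by forcing once the axiom is assumed. We also show that the number of alternations in the characterization cannot be bounded, and that the exact query complexity admits no comparable formula.

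**Keywords:** Bandits, Learnability, Query Complexity, Continuum Hypothesis, Compactness

## 1. Introduction

A theory of learnability replaces the question of whether a good algorithm exists by a question about the function class. The VC dimension does this for classification. A maximin volume does it for bandits with Gaussian or arbitrary noise (Chen et al., 2024; Hanneke and Wang, 2025). Bandits without noise have had no such theory, because a single exact reward can carry an unlimited amount of information.

A *bandit problem* consists of a set $\mathcal X$ of arms and a nonempty class $\mathcal F$ of functions $\mathcal X\to[0,1]$. A randomized learner pulls arms $x_1,\dots,x_M$ adaptively, observes the rewards $f(x_t)$ of an unknown $f\in\mathcal F$, and returns an arm $\hat x$. The *query complexity* $M(\epsilon)$ is the least $M$ for which some learner guarantees
$$\mathbb E f(\hat x)\ge \sup_x f(x)-\epsilon\qquad\text{for all } f\in\mathcal F .$$
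The class is *learnable* if $M(\epsilon)<\infty$ for every $\epsilon>0$. This is equivalent to no-regret learnability (Hanneke and Yang, 2023, Theorem 2).

For a deterministic learner, the interaction is a finite-length game of perfect information. Randomization destroys this structure. The reward function is fixed before the coins are tossed, so the learner must coordinate its responses to continuum many possible histories. Set theory enters at this point. Write $\mathfrak c=2^{\aleph_0}$. Building on the EMX problem of Ben-David et al. (2019), Hanneke and Yang constructed a class that is learnable exactly when $\mathfrak c<\aleph_\omega$. They proposed that the field turn to special families of classes.

Their example shows that any general theory must take a position on the size of the continuum. It leaves the following question open.

> *Is the size of the continuum the only obstacle to a general theory of bandit learnability?*

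**Main Result and Interpretation:** We answer yes. We give one criterion that characterizes learnability for all classes if and only if $\mathfrak c<\aleph_\omega$. The class of Hanneke and Yang is therefore a hardest instance: if it is learnable, then so is every class that meets the criterion. Classes that fail the criterion are non-learnable in ZFC alone.

Like the earlier work, we place no computational restrictions on learners, and ours use well-orderings. Undecidability of the Gödel kind also remains, as it does for finiteness of the VC dimension.

### 1.1. Main Results

Except in Theorem 5, learners are *discrete*: each arm is drawn from a countably supported distribution that depends on the history of arms and rewards. This is no restriction if $\mathcal X$ is countable. It is also no restriction if $|\mathcal X|<\aleph_\omega$ and $\mathcal X$ carries the power set $\sigma$-algebra, since every probability measure is then countably supported (Ulam's theorem; see Jech, 2003). Theorem 5 treats arbitrary $\sigma$-algebras. Learners are defined on all histories, including inconsistent ones.

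Call an arm $x$ *$\epsilon$-good* for $f$ if $f(x)\ge\sup f-\epsilon$. A *list* is a finite subset of $[0,1]$. A *rule* on a finite set of histories assigns to each of them a finitely supported distribution on $\mathcal X$ with rational weights.

**Definition 1** A *plan* of depth $d$ is a sequence $\pi=(p_1,E_1,\dots,p_{d-1},E_{d-1},p_d)$. Each $E_t$ is a list and each $p_t$ is a rule on $H_{t-1}$, where $H_0$ contains only the empty history and
$$H_t=\{(h,x,r): h\in H_{t-1},\ x\in\operatorname{supp}p_t(h),\ r\in E_t\}.$$
A *run* of $\pi$ on $f$ draws $x_1,x_2,\dots$ according to the rules. It *escapes*, and stops, if $f(x_t)\notin E_t$ for some $t<d$. It *hits* if it pulls an $\epsilon$-good arm. The *$d$-th iterated maximin volume* is
$$\sigma_d(\epsilon)=\sup_{p_1}\,\inf_{E_1}\,\sup_{p_2}\cdots\inf_{E_{d-1}}\,\sup_{p_d}\,\inf_{f\in\mathcal F}\ \mathbb P(\text{the run of }\pi\text{ on }f\text{ hits or escapes}).$$
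The class has *positive volume* if for every $\epsilon>0$ some $d$ has $\sigma_d(\epsilon)>0$. Let $D(\epsilon)$ be the least $d$ with $\sigma_d(\epsilon)\ge1/2$, or $\infty$ if there is none.

We regard $\sigma_d$ as the value of a game between a maximizer, who chooses the rules, and a minimizer, who chooses the lists and $f$. The following theorem is proved in ZFC.

**Theorem 1** *Suppose the functions in $\mathcal F$ take at most $\aleph_n$ values in total, where $n$ is finite. Then $\mathcal F$ is learnable if and only if it has positive volume. Moreover, for $\epsilon\in(0,1)$,*
$$D(2\epsilon)-1\ \le\ M(\epsilon)\ \le\ 18(n+1)\left\lceil 3\ln\frac2\epsilon\right\rceil\ \inf_d\frac{d^2}{\sigma_d(\epsilon/2)} .$$

Under the Continuum Hypothesis, every bandit problem therefore satisfies
$$D(2\epsilon)-1\le M(\epsilon)=O\big(D(\epsilon/2)^2\log(2/\epsilon)\big).$$
The next result identifies exactly the axiom that is needed.

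**Theorem 2** *The following are equivalent.*

1. *$\mathfrak c<\aleph_\omega$.*
2. *Every bandit problem is learnable if and only if it has positive volume.*
3. *Every class on countably many arms is learnable if and only if all its countable subclasses are.*
4. *The class $\mathcal F_{\rm res}$ of Example 2 below is learnable.*

"Countable subclasses" cannot be replaced by "finite subclasses", as the indicators of singletons in $\mathbb N$ show.

### 1.2. Results on the Logical Complexity of Learnability

A problem is *Borel* if $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\mathcal X$ and $\Theta$ are standard Borel spaces and $(\theta,x)\mapsto f_\theta(x)$ is Borel. Such a problem is specified by one real, its *code*.

Statements of *second-order arithmetic* quantify only over integers and reals. A $\Pi^1_1$ statement has a single real quantifier, which is universal. A $\Sigma^2_1$ statement asserts that some *set* of reals has a second-order property. The Continuum Hypothesis is an example.

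**Theorem 3** *For a Borel problem, each condition $\sigma_d(\epsilon)>0$ is a statement of second-order arithmetic. If $\mathcal X=\mathbb N$, positive volume is a $\Pi^1_1$ property of the code. Consequently, if a Borel problem on $\mathbb N$ is learnable in one transitive model of ZFC, then it is learnable in every transitive model of ZFC $+\ \mathfrak c<\aleph_\omega$ that contains its code.*

One might hope for a formula with a bounded number of alternations, or for one that gives $M(\epsilon)$ exactly. Neither exists.

**Theorem 4** *The following hold in ZFC, uniformly in real parameters.*

*(a) For every sentence $\psi$ of second-order arithmetic, some Borel problem is learnable if and only if $\psi$ holds.*

*(b) For every $\Sigma^2_1$ sentence $\Phi$, some Borel problem has $M(1/2)\le1$ if and only if $\Phi$ holds.*

Since the projective hierarchy is strict, (a) shows that no formula of second-order arithmetic with a fixed number of quantifiers characterizes learnability. Part (b) shows that Theorem 1 is more than a restatement of the definition. At a fixed budget, the quantifier "there is a learner" is as strong as an arbitrary quantifier over sets of reals. Theorem 1 eliminates this quantifier at the cost of squaring the budget.

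### 1.3. Results for General Learners and General Feedback

Hanneke and Yang (2023, footnote 4) allow any $\sigma$-algebra $\Sigma$ on $\mathcal X$. In that model, a *general learner* is a family of deterministic strategies indexed by a probability space, such that for each $f\in\mathcal F$ the arms pulled and returned are measurable.

**Definition 2** Define $\sigma^\Sigma_d(\epsilon)$ as in Definition 1, with the following changes.

- The maximizer first chooses a probability space $\Omega$.
- A list is a finite sequence of members of $\mathcal F$.
- The rule $p_t$ assigns a measurable map $X_h:\Omega\to\mathcal X$ to each $h\in E_1\times\dots\times E_{t-1}$.
- A run draws one seed $\omega\in\Omega$. At $h$ it pulls $x=X_h(\omega)$. If $t<d$, it moves to $(h,g)$ for the first $g\in E_t$ with $g(x)=f(x)$, and escapes if there is none.

**Theorem 5** *Let $\mathcal F$ be a class of at most $\aleph_n$ measurable functions on any measurable space $(\mathcal X,\Sigma)$. Then the conclusions of Theorem 1 hold for general learners, with $\sigma^\Sigma_d$ in place of $\sigma_d$.*

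If $\mathfrak c<\aleph_\omega$, this covers every class of Borel functions on a Polish space. Under the Generalized Continuum Hypothesis it covers every $\sigma$-algebra on $\mathbb R$.

The method also applies beyond bandits. In a *discrete interactive problem*, an unknown model from a known family answers each query with an independent observation. The observation is drawn from a countably supported distribution on a set $\mathcal O$, determined by the model and the query. The learner then makes a decision, whose utility in $[0,1]$ depends on the model. This includes EMX, and statistical learning with bounded loss under countably supported distributions.

Let $V_M$ be the optimal worst-case expected utility with $M$ queries. Let $v_d$ be the value of the game in Definition 1 when lists are finite subsets of $\mathcal O$, the last rule chooses a decision, and a run is paid $1$ if it escapes and its utility otherwise.

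**Theorem 6** *If $|\mathcal O|\le\aleph_n$, then for all $d,N\ge1$,*
$$V_{d-1}\le v_d\le V_{(N+1)(d-1)}+\frac{(n+1)(d-1)}{N+1}.$$
*In particular, $\sup_M V_M=\sup_d v_d$.*

### 1.4. Examples

Fix a copy $C\subset(0,1/3]$ of the Cantor space $\{0,1\}^{\mathbb N}$, so that points of $C$ have binary prefixes.

**Example 1** The quantity $\sigma_1$ is the generalized maximin volume of Hanneke and Wang (2025), taken over discrete distributions. If $\mathcal F$ takes only $K<\infty$ values, the minimizer can list them all. Feeding the resulting plan uniformly random rewards, and stopping at a uniformly random round, gives $\sigma_1\ge\sigma_d/(dK^{d-1})$. Thus Theorem 1 recovers the criterion of Hanneke and Yang for binary rewards.

With infinitely many values, iteration matters. Let $f_i(x)=\mathbb 1[x=i]$ for $x\ge1$, and let $f_i(0)=2^{-i}$. Then $\sigma_1(1/3)=0$, while $\sigma_2(1/3)=1$.

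**Example 2** The class $\mathcal F_{\rm res}$ asks at what resolution a hidden finite set can be told apart. Its arms are $*$, $q_1,q_2,\dots$ and $a_1,a_2,\dots$. For each tuple $w=(w_1,\dots,w_k)$ of distinct points of $C$, it contains the function $f_w$ given by:

- $f_w(*)=1/(3k)$;
- $f_w(q_i)=w_i$ for $i\le k$;
- $f_w(a_b)=1$ if the $w_i$ have at least $k/2$ distinct prefixes of length $b$;
- reward $0$ in all other cases.

Here $D(\epsilon)\le3$ for every $\epsilon$. The maximizer pulls $*$, then a uniform $q_i$ with $i\le k$, and then $a_b$ for a length $b$ that separates the points of $E_2\cap C$. If $E_2$ contains at least half of the $w_i$, the last arm is optimal. Otherwise the run escapes with probability at least $1/2$.

Section 4 shows that $M(1/3)+1>\sqrt{n/2}$ whenever $\mathfrak c\ge\aleph_n$. Some dependence on $n$ in Theorem 1 is therefore unavoidable.

**Example 3** Fix $k\ge1$. The arms are $(b,i)$ and $a_b$, for $b\in\mathbb N$ and $1\le i\le k$. A reward function is specified by a nondecreasing $c:\mathbb N\to\mathbb N$ and an arbitrary $j:\mathbb N\to\{1,\dots,k\}$. Arm $(b,j(b))$ has reward $1/(3c(b))$. Arm $a_b$ has reward $1$ if $b\ge c^{(k)}(1)$, where $c^{(k)}$ is the $k$-th iterate of $c$. All other rewards are $0$.

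Section 3.3 shows that $D(\epsilon)\le2k+1$ for every $\epsilon$, while $M(1/3)\ge k^2/16-1$. So the square in Theorem 1 is necessary, even with rational rewards.

### 1.5. Comparison to Previous Complexity Measures for Bandits

Amin, Kearns, and Syed (2011) studied finite classes through the haystack dimension. Hanneke and Yang (2023) characterized the binary-valued case and gave sufficient conditions for real-valued rewards. They also showed that the bounds based on the decision-estimation coefficient (Foster et al., 2021) leave infinite gaps in the noise-free setting. The characterizations of Chen et al. (2024) and Hanneke and Wang (2025) rely on noise, and they reject the learnable class at the end of Example 1.

Brukhim et al. (2025) proved that no dimension whose lower bounds have finite witnesses characterizes noise-free learnability. Theorem 2 determines when countable witnesses suffice.

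### 1.6. Comparison to Works on Learnability and Set Theory

Our main tool is the monotone compression scheme of Ben-David et al. (2019) for sets of size $\aleph_n$. They also used it in a leave-one-out bound for i.i.d. samples. We need the additional fact that their scheme is *stable*, in the sense of Bousquet et al. (2020). The new step is to use it to play the minimizer's role in an adaptive game, which turns a solution of one learning problem into a solution of all of them.

The closest result in spirit is due to Ben-David, Mansouri, and Mehrotra (2026). They use the same scheme to characterize deterministic proper positive-only learning on domains smaller than $\aleph_\omega$. Asilis et al. (2024) prove a compactness theorem for transductive learning by different methods. Neither work treats interaction.

Under strong large cardinal hypotheses, Woodin showed that every forceable $\Sigma^2_1$ sentence holds in each forcing extension that satisfies the Continuum Hypothesis (see Larson, 2004). Theorem 3 gives a conclusion of this kind for bandits without large cardinals, and for every value of $\mathfrak c$ below $\aleph_\omega$.

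## 2. Outline of the Proof of the Characterization

Necessity of positive volume is easy, because the maximizer can imitate any learner.

For sufficiency, take a good strategy for the maximizer. Whatever lists it receives, it produces a plan that is likely to hit or escape. The learner's task is to supply lists from which escape is unlikely. Listing the rewards seen so far does not work, since the reward distribution may be so spread out that no value is ever seen twice.

On a set of size $\aleph_n$, however, every finite set has a finite *hull* that is determined by $n+1$ of its elements. The learner advances $N$ runs in parallel, and in each round gives the maximizer the hull of the rewards just observed. This makes the runs dependent, because each reward affects the later rules. Yet the entire plan is determined by at most $(n+1)(d-1)$ of the runs. By symmetry, a fresh run escapes with probability at most $(n+1)(d-1)/(N+1)$.

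### 2.1. Outline of the Paper

Section 3 proves Theorem 1 and its tightness. Section 4 proves Theorem 2. Section 5 proves Theorems 3 and 4, and Section 6 proves Theorems 5 and 6. Section 7 lists open problems.

## 3. The Characterization

### 3.1. Positive Volume is Necessary

**Lemma 1** *For any bandit problem, if $M=M(\epsilon)$ is finite, then $\sigma_{M+1}(2\epsilon)\ge1/2$.*

**Proof** Take a learner with budget $M$, and regard its returned arm as pull number $d=M+1$. By Markov's inequality, this arm is $2\epsilon$-good with probability at least $1/2$, for every $f$.

Fix $\eta>0$. For each $h\in H_{t-1}$, the maximizer chooses $p_t(h)$ within total variation distance $\eta$ of the learner's distribution at $h$. For any lists and any $f$, we can couple the run with the learner so that, with probability at least $1-d\eta$, they agree until the run stops. If they agree and the returned arm is $2\epsilon$-good, the run hits or escapes. Hence $\sigma_d(2\epsilon)\ge1/2-d\eta$. Let $\eta\to0$. ■

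### 3.2. A General Learning Algorithm

The construction in the next lemma is that of Ben-David et al. (2019).

**Lemma 2** *If $|W|\le\aleph_n$, there is a map $\operatorname{hull}_W$ from finite subsets of $W$ to finite subsets of $W$ with the following properties. Every finite $S$ is contained in $\operatorname{hull}_W(S)$. Moreover, $S$ has a subset $K$ with $|K|\le n+1$ such that*
$$\operatorname{hull}_W(S')=\operatorname{hull}_W(S)\qquad\text{whenever }K\subseteq S'\subseteq S.$$

**Proof** We use induction on $n$, letting $n=-1$ mean that $W$ is finite. In that case, take $\operatorname{hull}_W(S)=W$ and $K=\emptyset$.

For $n\ge0$, well-order $W$ so that each proper initial segment $W_{<m}$ falls under the case $n-1$. Set $\operatorname{hull}_W(\emptyset)=\emptyset$. If $S$ has largest element $m$, set
$$\operatorname{hull}_W(S)=\{m\}\cup\operatorname{hull}_{W_{<m}}(S\setminus\{m\}).$$
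Let $K$ consist of $m$ and the subset supplied by induction for $S\setminus\{m\}$. Any $S'$ between $K$ and $S$ also has largest element $m$, so it has the same hull. ■

Let $W$ be the set of values taken by functions in $\mathcal F$. Fix a strategy for the maximizer in the game of depth $d$.

> **Algorithm** $\mathrm{BuildPlan}(N)$
>
> 0. Start $N$ runs at the empty history.
> 1. For $t=1,\dots,d-1$:
>    - Let $p_t$ be the maximizer's move.
>    - Advance each run by one pull, drawn independently according to $p_t$.
>    - Let $S_t$ be the set of rewards received, and play $E_t=\operatorname{hull}_W(S_t)$.
> 2. Let $p_d$ be the maximizer's last move, and return the plan.

None of the $N$ runs escapes, since $S_t\subseteq E_t$.

**Lemma 3** *For every $f\in\mathcal F$, a fresh run of the plan returned by $\mathrm{BuildPlan}(N)$ escapes with probability at most $(n+1)(d-1)/(N+1)$. The probability is over both the plan and the fresh run.*

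**Proof** Fix a linear order on $\mathcal X$. Drive each run by a uniform seed in $[0,1]^d$, whose $t$-th coordinate selects the $t$-th arm by inverse transform sampling. Take $N+1$ independent seeds. Let $\pi$ be the plan built from all of them, and let $\pi^{-i}$ be the plan built without seed $i$. For fixed $f$ there are finitely many possible outcomes, and all are measurable events.

In the construction of $\pi$, choose $K_t\subseteq S_t$ as in Lemma 2. For each reward in $K_t$, mark one run that received it in round $t$. At most $(n+1)(d-1)$ runs are marked.

We claim that $\pi^{-i}=\pi$ if $i$ is unmarked. Suppose the two plans agree up to $p_t$. Then every run other than $i$ receives the same reward in round $t$ of both constructions. The set of these rewards lies between $K_t$ and $S_t$, so its hull is $E_t$. The maximizer therefore makes the same move $p_{t+1}$, and the claim follows by induction.

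No seed escapes $\pi$. Hence there are at most $(n+1)(d-1)$ indices $i$ for which seed $i$ escapes $\pi^{-i}$. The algorithm treats its seeds symmetrically, so these $N+1$ events have the same probability, which is the probability in the statement. ■

**Proof of Theorem 1** Lemma 1 gives the lower bound and the necessity of positive volume.

For the upper bound, suppose $\sigma=\sigma_d(\epsilon/2)>0$. The maximizer has a strategy that guarantees payoff at least $\sigma/2$: it always moves so that the value of the remaining game exceeds $\sigma/2$. Put $N=\lceil8(n+1)d/\sigma\rceil$. A *trial* consists of calling $\mathrm{BuildPlan}(N)$ and then making $N$ fresh runs of the resulting plan. It uses at most $2Nd\le18(n+1)d^2/\sigma$ pulls.

By Lemma 3, the plan's escape probability has expectation at most $\sigma/8$. By Markov's inequality, it is at most $\sigma/4$ with probability at least $1/2$. In that case each fresh run hits with probability at least $\sigma/4$, so all $N$ of them miss with probability at most $e^{-2}$. A trial therefore pulls an $(\epsilon/2)$-good arm with probability greater than $1/3$.

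Make $\lceil3\ln(2/\epsilon)\rceil$ independent trials and return the best arm seen. This arm is $(\epsilon/2)$-good with probability at least $1-\epsilon/2$. Its expected reward is thus at least $\sup f-\epsilon$. ■

### 3.3. The Quadratic Gap is Attained

We verify the claims in Example 3.

*The volume.* Put $b_1=1$. In round $t\le2k$, the maximizer pulls $(b_t,i)$ with $i$ uniform. It then lets $b_{t+1}$ be the maximum of $b_t$ and all integers $u$ with $1/(3u)\in E_t$. Its last pull is $a_{b_{2k+1}}$.

Suppose $1/(3c(b_t))\in E_t$ in at least $k$ rounds. Monotonicity of $c$ then gives $b_{2k+1}\ge c^{(k)}(1)$, so the run surely hits or escapes. Otherwise it escapes with probability at least $1-(1-1/k)^k>1/2$. Thus $D(\epsilon)\le2k+1$.

*The query complexity.* Take a learner for accuracy $1/3$ that makes $d$ pulls, counting the returned arm. Non-optimal arms have reward at most $1/3$, so it returns an optimal arm with probability at least $1/2$. Truncate its distributions to finite supports so that this probability remains at least $1/4$.

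Put $L_0=1$. Choose $L_{s+1}>L_s$ to exceed the index $b$ of every arm the learner can pull while all its rewards lie in $\{0,1/(3L_1),\dots,1/(3L_s)\}$. There are only finitely many such arms. Define $c(b)=L_{s+1}$ for $L_s\le b<L_{s+1}$, so that $c^{(k)}(1)=L_k$.

Suppose the learner has seen no value of $c$ beyond $L_s$, where $s<k$. Its next arm has index below $L_{s+1}$, so that arm is not optimal and reveals no value beyond $L_{s+1}$. To succeed, the learner must therefore find $j(b)$ for at least $k$ different indices $b$.

Choose the $j(b)$ independently and uniformly. At most $2d/k$ indices receive more than $k/2$ pulls. A pull at an index with at most $k/2$ earlier pulls newly finds $j(b)$ with conditional probability at most $2/k$. So the expected number of indices found is at most $4d/k$. Markov's inequality gives $1/4\le4d/k^2$, that is, $d\ge k^2/16$. ■

## 4. Necessity of the Axiom

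We use a variant of a standard polarized partition argument.

**Lemma 4** *Let $|C_j|=\aleph_j$ for $j=1,\dots,m$. Let $\beta:C_1\times\dots\times C_m\to\mathbb N$ and $s:\mathbb N\to\mathbb N$ be arbitrary. Then there are $b\in\mathbb N$ and sets $A_j\subseteq C_j$ of size $s(b)$ such that $\beta=b$ on $A_1\times\dots\times A_m$.*

**Proof** The case $m=0$ is trivial. For each $y\in C_m$, induction applied to $\beta(\cdot,y)$ gives a tuple $(b,A_1,\dots,A_{m-1})$. There are at most $\aleph_{m-1}$ such tuples, so one of them occurs for infinitely many $y$. Let $A_m$ consist of $s(b)$ of these points. ■

**Lemma 5** *If $\mathfrak c\ge\aleph_{2d^2}$, then $\mathcal F_{\rm res}$ has $M(1/3)\ge d$.*

**Proof** Suppose a learner achieves accuracy $1/3$ with $d$ pulls, counting the returned arm. On every $f_w$, it must pull an arm of reward $1$ with probability at least $1/2$. Put $m=2d^2$ and $k=3m$. For any $w\in C^k$, with repetitions allowed, define $f^0_w$ like $f_w$ but with reward $0$ on every $a_b$.

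For $z\in C^m$ and a three-to-one map $\rho:\{1,\dots,k\}\to\{1,\dots,m\}$, write $z\rho=(z_{\rho(1)},\dots,z_{\rho(k)})$. Let $\beta(z)$ be the least $b$ such that, for every $\rho$, the learner run on $f^0_{z\rho}$ pulls some $a_{b'}$ with $b'>b$ with probability at most $1/4$. Such a $b$ exists because there are finitely many $\rho$.

Apply Lemma 4 to disjoint sets $C_j\subseteq C$, with $s(b)=2^{b+1}+1$. Each resulting $A_j$ contains a triple $T_j$ of points with a common prefix of length $b$. Consider two experiments.

1. Run the learner on $f^0_w$, where $w$ is a uniformly random ordering of $T_1\cup\dots\cup T_m$.
2. Run it on $f^0_{z\rho}$, where $\rho$ and $z\in T_1\times\dots\times T_m$ are independent and uniform.

Suppose that $t$ distinct arms among $q_1,\dots,q_k$ have been pulled, with rewards in $t$ distinct triples. In both experiments, a new such arm has its reward in one of these triples with probability $2t/(k-t)$. Otherwise, again in both experiments, its reward is uniform on the union of the other triples. The experiments can therefore be coupled to agree except with probability at most $d^2/(k-d)\le1/5$.

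In the second experiment $\beta(z)=b$ always. So in the first, the learner pulls some $a_{b'}$ with $b'>b$ with probability at most $1/4+1/5<1/2$.

The entries of $w$ have at most $m<k/2$ distinct prefixes of length $b$. Hence $f_w$ and $f^0_w$ differ only on arms $a_{b'}$ with $b'>b$, and every arm of reward $1$ is of this form. For some ordering $w$, the learner therefore pulls such an arm on $f_w$ with probability less than $1/2$. This is a contradiction. ■

**Proof of Theorem 2** Statement 1 implies statement 2 by Theorem 1.

Assume statement 2. Subclasses of a learnable class are learnable, so let $\mathcal F$ be a non-learnable class on countably many arms. For some $\epsilon$, we have $\sigma_d(\epsilon)=0$ for all $d$. For each $d$ and $j$, fix a strategy for the minimizer that keeps the payoff below $1/j$ in the game of depth $d$.

The maximizer has only countably many moves at each position. So these strategies together use only a countable set $\mathcal F_0$ of reward functions. They remain legal strategies for the class $\mathcal F_0$, whose volumes at $\epsilon$ therefore all vanish. By Lemma 1, $\mathcal F_0$ is not learnable. This proves statement 3.

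A countable subclass of $\mathcal F_{\rm res}$ takes countably many values, and it has positive volume by Example 2. It is learnable by Theorem 1 with $n=0$. Hence statement 3 implies statement 4.

Finally, if $\mathfrak c\ge\aleph_\omega$, then Lemma 5 applies for every $d$, and $\mathcal F_{\rm res}$ is not learnable. So statement 4 implies statement 1. ■

## 5. The Logical Complexity of Learnability

**Proof of Theorem 3** The condition $\sigma_d(\epsilon)>0$ says that, for some rational $s>0$,
$$\exists p_1\,\forall E_1\cdots\exists p_d\,\forall\theta:\quad \mathbb P(\text{the run on }f_\theta\text{ hits or escapes})\ge s .$$
Rules and lists are coded by reals, and the probability is a finite sum. Whether an arm is $\epsilon$-good is expressed by one further quantifier over arms. The condition is therefore second-order.

If $\mathcal X=\mathbb N$, each rule is coded by an integer, once we name the rewards in a history by their ranks in the earlier lists. Also $\sup_x f_\theta(x)$ is Borel in $\theta$, so the inequality is a Borel condition. The class $\Pi^1_1$ is closed under integer quantifiers and universal real quantifiers, uniformly. Since rational $\epsilon$ suffice, positive volume is $\Pi^1_1$.

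By Mostowski's absoluteness theorem (Jech, 2003), all transitive models of ZFC containing the code agree on a $\Pi^1_1$ statement. Apply Lemma 1 in the model where the problem is learnable, and Theorem 1 in the other model. ■

**Proof of Theorem 4(a)** Write $\psi$ as $\exists x_1\forall y_1\cdots\exists x_k\forall y_k\,B$, where the quantifiers range over $C$ and $B$ is Borel. The arms are the sequences $(x_1,\dots,x_j)$ in $C$ with $1\le j\le k$.

Consider a countable set $T$ of arms, closed under nonempty prefixes, and a map $\tau:T\to C$. Call $\tau$ a *trap* if $B$ fails for every $(x_1,\dots,x_k)\in T$ when $y_j=\tau(x_1,\dots,x_j)$. Each trap gives a reward function equal to $\tau$ on $T$ and to $1$ elsewhere. Parametrizing traps by enumerations makes this a Borel problem.

If $\psi$ holds, the learner follows a winning strategy for the existential player, reading the rewards as the $y_j$. It must leave $T$ within $k$ pulls, and it then has an optimal arm.

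If $\psi$ fails, let $\tau^*$ be a winning strategy for the universal player, viewed as a map from arms to $C$. A discrete learner run on $\tau^*$ can reach only countably many arms. Restricting $\tau^*$ to these arms and their prefixes gives a trap. On that trap the learner's reward is at most $1/3$, while the optimum is $1$. ■

**Proof of Theorem 4(b)** Skolemize $\Phi$, and code the quantified set and the Skolem functions by a single function $g:C\to C$. A counterexample to the Skolem form involves countably many values of $g$, and is recognized from them by a Borel condition. So there is a Borel set $B$ with
$$\Phi\iff\exists g:C\to C\ \ \forall s\in C^{\mathbb N}:\ (s,g\circ s)\in B .$$
Write $R_s$ for the range of $s$, and fix a Borel injection $s\mapsto\langle s\rangle\in C$.

There are three kinds of arms: two arms called $1$ and $2$; an *answer* $[s,a]$ for each $s$ and each $a:R_s\to C$ with $(s,a\circ s)\in B$; and a separate copy of $C$, whose elements we call *needles*. Every reward function gives reward $1$ to one arbitrary needle. Its other nonzero rewards have one of two forms.

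- *Type I, given $s$.* Arms $1$ and $2$ both have reward $\langle s\rangle$. Every answer $[s,a]$ has reward $1/2$.
- *Type II, given $s\ne s'$ with $R_{s'}\subseteq R_s$, and $v:R_{s'}\to C$.* Arms $1$ and $2$ have rewards $\langle s\rangle$ and $\langle s'\rangle$, in either order. Answer $[s',a]$ has reward $1$ if $a=v$. Answer $[s,a]$ has reward $1$ if $a|_{R_{s'}}\ne v$.

Suppose $g$ witnesses $\Phi$. The learner pulls arm $1$ or $2$ uniformly and, on seeing $\langle s\rangle$, returns $[s,g|_{R_s}]$. Its expected reward is exactly $1/2$ on both types. Hence $M(1/2)\le1$.

Conversely, suppose a one-query learner always has expected reward at least $1/2$. On Type I, we may place the needle outside the countable set of arms the learner can reach. The learner must then return an answer $[s,\cdot]$ with probability one.

Its first pull lies in $\{1,2\}$ with probability one. To see this, choose $s$ so that no answer $[s,\cdot]$ can be pulled first or returned after reward $0$. This excludes only countably many $s$. For such $s$, any first pull outside $\{1,2\}$ leads to failure.

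Let $\mu_s$ be the distribution of the function $a$ returned on Type I. Adding the guarantees for the two orders of Type II gives
$$\mu_{s'}(\{v\})+\mu_s(a|_{R_{s'}}\ne v)\ge1 .$$
Consequently,
$$\mu_{s'}(\{a|_{R_{s'}}\})\ge\mu_s(\{a\})\qquad\text{whenever }R_{s'}\subseteq R_s. \tag{1}$$

Let $m(s)>0$ be the mass of the largest atom of $\mu_s$. Countably many ranges are always contained in a single range, so (1) implies that $m_0=\inf_s m(s)$ is positive. The sets $L_s=\{a:\mu_s(\{a\})\ge m_0\}$ are finite and nonempty. By (1), restriction maps $L_s$ into $L_{s'}$.

A directed inverse system of nonempty finite sets has a nonempty limit. An element of the limit is a function $g:C\to C$ with $g|_{R_s}\in L_s$ for all $s$, and this $g$ witnesses $\Phi$. ■

## 6. General Learners and General Feedback

### 6.1. Arbitrary $\sigma$-algebras

Every family of events has a countable subfamily whose union contains each member up to a null set: take a countable union of maximal probability. We call this an *essential union*.

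With diffuse sampling, no finite list of rewards need have positive probability. We instead label each observation by a function that explains it. The construction is a measurable version of the least-consistent-function rule of Hardin and Taylor (2008).

**Lemma 6** *For every measurable $X:\Omega\to\mathcal X$ there are countably-valued measurable maps $\ell_f:\Omega\to\mathcal F$, one for each $f\in\mathcal F$, such that:*

*(i) the function $\ell_f(\omega)$ agrees with $f$ at the arm $X(\omega)$;*

*(ii) for each pair $f,f'$, we have $\ell_f=\ell_{f'}$ almost surely on the event $\{f(X)=f'(X)\}$.*

**Proof** Well-order $\mathcal F$. Let $U_g$ be an essential union of the events $\{g'(X)=g(X)\}$ with $g'<g$, and put
$$V_{f,g}=\{f(X)=g(X)\}\setminus U_g .$$
We show by induction on $f$ that countably many of the sets $V_{f,g}$ cover $\Omega$. First, $V_{f,f}=\Omega\setminus U_f$. Next, $U_f$ is a countable union of events $\{f'(X)=f(X)\}$ with $f'<f$. On such an event, $V_{f,g}$ and $V_{f',g}$ coincide for every $g$, so the induction hypothesis applies.

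Fix such a countable cover, and let $\ell_f(\omega)$ be the first $g$ in it with $\omega\in V_{f,g}$. This gives (i).

For (ii), suppose $f(X)=f'(X)$ at $\omega$ and the two labels are $g'<g$, in either order. Then $\omega$ lies in the null set $\{g'(X)=g(X)\}\setminus U_g$. Only countably many pairs of labels can occur. ■

**Proof of Theorem 5**

*Lower bound.* Take a learner on $\Omega$, with arms $x^f_1,\dots,x^f_d$, counting the returned arm. The maximizer chooses this $\Omega$.

Consider a node $h=(g_1,\dots,g_{t-1})$, and let $X_1,\dots,X_{t-1}$ be the random arms already assigned along it. Let $B_{h,f}$ be the event that the learner's first $t-1$ rewards on $f$ are $g_1(X_1),\dots,g_{t-1}(X_{t-1})$. On $B_{h,f}\cap B_{h,f'}$ we have $x^f_t=x^{f'}_t$, since the same deterministic strategy has received the same rewards.

Take an essential union $\bigcup_jB_{h,f_j}$ of these events. Define $X_h=x^{f_j}_t$ on $B_{h,f_j}$, and let $X_h$ be constant elsewhere. For every $f$, we then have $X_h=x^f_t$ almost surely on $B_{h,f}$. By induction on $t$, the run on $f$ almost surely follows the learner until it stops. The conclusion of Lemma 1 follows.

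*Upper bound.* Use the algorithm of Section 3.2, with independent seeds from the maximizer's space. Replace each reward in $S_t$ by its label from Lemma 6, and take hulls in $W=\mathcal F$, listed in a fixed order. By (i), the runs used to build the plan do not escape.

For fixed $f$, only countably many plans can occur, so everything is measurable. Lemma 3 and the subsequent analysis apply unchanged. Padding to a fixed number of pulls, we obtain for each $f$ an execution with the required guarantee. All these executions are defined on one product space $\Omega^*$.

Since labels refer to $f$, it remains to realize the executions by a single learner. Say that $f$ and $f'$ are *compatible* at $\omega\in\Omega^*$ if, whenever their executions have received the same rewards so far, they choose the same next arm. By (ii), and because only countably many random arms can occur, each pair is compatible almost surely.

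Let $\Omega'$ be the set of pairs $(\omega,\mathcal C)$, where $\mathcal C\subseteq\mathcal F$ is countable and pairwise compatible at $\omega$. To each such pair, assign a deterministic strategy that reproduces the executions of all $f\in\mathcal C$. Compatibility ensures that one exists.

Call a subset of $\Omega'$ *negligible* if it is contained in
$$\{(\omega,\mathcal C):\ \omega\in Z\ \text{ or }\ \mathcal C_0\not\subseteq\mathcal C\}$$
for some null set $Z$ and some countable $\mathcal C_0\subseteq\mathcal F$. Negligible sets are closed under countable unions.

For an event $A\subseteq\Omega^*$, let $\hat A=\{(\omega,\mathcal C)\in\Omega':\omega\in A\}$. If $\mathbb P(A)>0$, then $\hat A$ is not negligible. Indeed, given $Z$ and $\mathcal C_0$, there is $\omega\in A\setminus Z$ at which $\mathcal C_0$ is pairwise compatible, and $(\omega,\mathcal C_0)$ lies in $\hat A$ but outside the displayed set.

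The sets that differ negligibly from some $\hat A$ therefore form a $\sigma$-algebra. Assigning such a set the value $\mathbb P(A)$ gives a well-defined probability measure. For each $f$, the learner on $\Omega'$ reproduces the execution for $f$ outside the negligible set $\{f\notin\mathcal C\}$. Its arms are thus measurable and have the required distribution. ■

### 6.2. Discrete Interactive Problems

**Proof of Theorem 6** For the first inequality, the maximizer imitates a learner, as in Lemma 1.

For the second, fix a strategy that guarantees payoff $v_d-\eta$, and call $\mathrm{BuildPlan}(N)$ with hulls in $\mathcal O$. Return the decision of one fresh run, or an arbitrary decision if that run escapes. This uses at most $(N+1)(d-1)$ queries.

Let each seed also carry the uniform variables that generate its observations. For a fixed model there are countably many outcomes, and the proof of Lemma 3 applies as before. The expected utility is at least the expected payoff minus the escape probability, hence at least
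$$v_d-\eta-\frac{(n+1)(d-1)}{N+1}.$$
Let $\eta\to0$. ■

## 7. Open Problems

**Borel Learners:** The hull in Lemma 2 relies on well-orderings. *Which Borel classes on countably many arms have a learner that is a Borel function of the history?*

**A Large Continuum:** If $\mathfrak c>\aleph_\omega$, positive volume is necessary but no longer sufficient. *Does some further axiom, such as Martin's Axiom, give a second complete characterization in that case?*

**The Joint Dependence on $n$ and $D$:** Examples 2 and 3 show that neither the dependence on $n$ nor the square can be removed. *Is the order $(n+1)D^2$ attained when $\mathfrak c=\aleph_n$?*

## References

K. Amin, M. Kearns, and U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.

J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Transductive learning is compact. *NeurIPS*, 2024.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019. See also arXiv:1711.05195.

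S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. *COLT*, 2025.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.

S. Hanneke and L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.

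C. S. Hardin and A. D. Taylor. A peculiar connection between the axiom of choice and predicting the future. *American Mathematical Monthly*, 115:91–96, 2008.

T. Jech. *Set Theory*, third millennium edition. Springer, 2003.

P. B. Larson. *The Stationary Tower: Notes on a Course by W. Hugh Woodin*. American Mathematical Society, 2004.
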